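# The size of SSD-efficiency tests that return nearly efficient portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract** For $T$ equally likely scenarios, $n$ assets and $0<\delta\le 1/2$, we construct a linear program with $O(T\log(1/\delta)+n)$ variables and constraints that decides SSD-efficiency exactly. Given an inefficient portfolio, it finds a dominating one whose inefficiency, measured by the area between integrated quantile functions, is at most $\delta$ times the original. Among programs in which the assets enter only through the portfolio return, order $T\log\min\{T,1/\delta\}$ is necessary. No test of size $O(T+n)$ in this class always returns an efficient dominating portfolio, which answers a question of Grechuk for this class. For fixed $\delta$, linear size is also attained for unequal probabilities bounded below by a constant multiple of $1/T$.

**Keywords** Stochastic dominance · Portfolio analysis · Linear programming · Extended formulations

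## 1 Introduction

A return $X$ dominates a return $Y$ by second-order stochastic dominance (SSD) if no risk-averse expected utility maximizer prefers $Y$ and at least one prefers $X$. An admissible portfolio is SSD-efficient if no admissible portfolio dominates it. The holder of an inefficient portfolio needs a replacement that dominates it and leaves little or no room for further improvement.

For $T$ scenarios and $n$ assets, Post [16] gave a linear programming test of size $O(T+n)$, and later [17] recovered a dominating portfolio from it when $Y$ has no ties. Grechuk [9] obtained a dominating portfolio at the same size with arbitrary ties. These tests examine a neighbourhood of $Y$, and their output can be far from efficient. An efficient dominating portfolio can be found by the programs of Dentcheva and Ruszczyński [4], Kuosmanen [13], Kopa and Chovanec [11], Luedtke [14], and Kopa and Post [12], whose size is quadratic in $T$, or by cutting planes [5].

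For equal probabilities, the sorting network formulation of the permutahedron due to Goemans [8] (see also Kaibel and Pashkovich [10]) reduces the size to $O(T\log T+n)$. Goemans also proved that his formulation has optimal order. This does not bound the size of a test, which need not describe all dominating returns. Grechuk [9, Section 3] asked whether size $O(T+n)$ is enough to return an efficient dominating portfolio.

We determine the trade-off between the size of a test and the inefficiency of its output. Call a test a $\delta$-test if it decides efficiency exactly and returns a dominating portfolio with at most a fraction $\delta$ of the original inefficiency, as defined in (1) below. Grechuk's question concerns $\delta=0$. We prove the following.

* For equal probabilities and $0\le\delta\le1/2$, there is a $\delta$-test of size $O(T\log\min\{T,1/\delta\}+n)$ (Theorem 1). The bound holds for every $Y$, whatever its ties or the spacing of its values.
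* For arbitrary probabilities with minimum $p_{\min}$ and $0<\delta\le1/2$, there is a $\delta$-test of size $O((\delta p_{\min})^{-1}\log(1/\delta)+n)$ (Theorem 2).
* The dependence on $T$ and $\delta$ in the first bound is optimal among tests in which the assets enter only through the portfolio return, as they do in [9]. This holds already for three assets, and even if an arbitrary line search follows the program (Theorem 3). For $\delta=0$ and $n=T/2+2$, it remains true if the program is chosen from $2^{O(T)}$ such candidates after inspecting all the data (Theorem 4).

The construction also approximates any permutahedron in $\mathbb R^T$ within a homothety of ratio $1-\delta$ about any of its points, including a vertex, by a system of size $O(T\log(1/\delta))$ (Corollary 1). This resembles the approximation of the second-order cone by Ben-Tal and Nemirovski [3]. The closest result for permutahedra that we know is due to Benson, Kleinberg and Veldt [2]. They approximate a concave function of cardinality within a factor $1+\delta$ by a cut function with $O(\delta^{-1}T\log T)$ edges, and with linearly many edges for the quadratic function and fixed $\delta$. The error allowed there does not vanish at the vertex $Y$, where efficiency is decided.

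## 2 The SSD-efficiency test

Let the $T\ge2$ scenarios have probabilities $p_i>0$, and identify a random variable $X$ with its vector of values $x$. Let $q_X$ be its quantile function and $\Lambda_X(\alpha)=\int_0^\alpha q_X(\beta)\,d\beta$. We write $X\succeq Y$ if $\Lambda_X\ge\Lambda_Y$ on $[0,1]$. Then $X$ dominates $Y$ by SSD if and only if $X\succeq Y$ and $\Lambda_X\neq\Lambda_Y$ [7, Theorem 2.58].

The admissible set is $\mathcal V=\operatorname{conv}\{r_1,\dots,r_n\}$, where the $r_j$ are the asset returns. For $Y\in\mathcal V$ put

$$
\Phi(Y)=\int_0^1\Lambda_Y(\alpha)\,d\alpha,\qquad
\Delta(Y)=\max\{\Phi(Z)-\Phi(Y): Z\in\mathcal V,\ Z\succeq Y\}. \tag{1}
$$

The *inefficiency* $\Delta(Y)$ is a measure of the kind used in [11,12]. It vanishes exactly when $Y$ is SSD-efficient. By transitivity,

$$
\Delta(X)\le\Delta(Y)-\bigl(\Phi(X)-\Phi(Y)\bigr)\qquad\text{if } X\in\mathcal V,\ X\succeq Y. \tag{2}
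$$

For $0\le\delta<1$, a *$\delta$-test* is a linear program whose optimal value is positive exactly when $Y$ is dominated, and each of whose optimal solutions yields $X\in\mathcal V$ with

$$X\succeq Y,\qquad \Delta(X)\le\delta\Delta(Y).$$

If $Y$ is dominated, such an $X$ dominates it. The *size* of a system is its total number of variables and constraints. We read $1/0$ as $\infty$.

Until Theorem 2, assume $p_i=1/T$. We write $(a,b]$ for $\{a+1,\dots,b\}$ and $x(S)$ for $\sum_{i\in S}x_i$. Let $L_k(x)$ be the sum of the $k$ smallest entries of $x$. Then $x\succeq y$ means $L_k(x)\ge L_k(y)$ for all $k$, and

$$T^2\Phi(x)={\sum_k}'L_k(x),$$

where the prime denotes a sum over $k=1,\dots,T$ with the last term halved.

Fix a vector $c$ with $c_1\le\dots\le c_T$. For a nonempty set $S$ of $k$ scenarios, define

$$\sigma(S)=c(S)-L_k(c)\ge0,\qquad m(S)=|S\cap(k,T]|\le\min\{k,T-k\}.$$

The inequalities $L_k(c+h)\ge L_k(c)+\gamma_k$, $k=1,\dots,T$, hold if and only if

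$$
h(S)+\sigma(S)\ge\gamma_{|S|} \tag{3}
$$

for all nonempty $S$. With $c=y$ and $\gamma=0$, the test of [9] keeps the sets with $\sigma(S)=0$. We keep all sets, treating those with small $m(S)$ exactly and the others with a small relative error in $\sigma(S)$.

The first ingredient is known [8,10].

**Proposition 1** *For $q\ge2$ there is a linear system of size $O(q\log q)$, called a sorter, with input $x\in\mathbb R^q$ and output $x'\in\mathbb R^q$, having the following properties. In every solution, $x'$ is nondecreasing and $L_k(x')\le L_k(x)$ for all $k$, with equality for $k=q$. For every $x$, some solution has the nondecreasing rearrangement of $x$ as its output.*

*Proof* Take a sorting network with $O(q\log q)$ comparators [1]. For a comparator with inputs $a,b$ and outputs $a',b'$, impose $a'+b'=a+b$, $a'\le a$ and $a'\le b$. Require the final output to be nondecreasing. Exact comparisons give a solution. In any solution, $(a,b)$ is a convex combination of $(a',b')$ and $(b',a')$. Since $L_k$ is symmetric and concave, no comparator increases it. □

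A single sorter with input $c+h$ thus represents all the inequalities (3) exactly. A smaller system suffices for those with bounded $m(S)$.

**Proposition 2** *Let $M\ge2$ divide $T$. There is a linear system in $(h,\gamma)$ and auxiliary variables, of size $O(T\log M)$, which implies (3) for all $S$ with $m(S)\le M$ and is solvable whenever (3) holds for all $S$.*

*Proof* Cut $x=c+h$ into consecutive blocks $x^1,\dots,x^{T/M}$ of length $M$. Let $u^1$ and $v^{T/M}$ be empty. Let $u^{b+1}$ consist of the last $M$ outputs of a sorter with input $(u^b,x^b)$. Let $v^{b-1}$ consist of the first $M$ outputs of a sorter with input $(x^b,v^b)$. Finally, let $w^b$ be the output of a sorter with input $(u^b,x^b,v^b)$. With $a=(b-1)M$ and $q$ the length of $u^b$, impose

$$
x((0,a])-\sum_{i=1}^q u^b_i+\sum_{i=1}^{k-a+q}w_i^b\ \ge\ L_k(c)+\gamma_k,\qquad k\in(a,a+M]. \tag{4}
$$

If every sorter sorts exactly, the left side is a sum of $k$ entries of $x$ with distinct indices. This proves solvability.

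Now consider any solution. By induction and Proposition 1, the sum of the $i$ largest entries of $u^b$ is at least that of $(x_1,\dots,x_a)$ for every $i\le q$. Likewise, $L_i(v^b)\le L_i(x_{a+M+1},\dots,x_T)$ for $i$ up to the length of $v^b$.

Let $|S|=k\in(a,a+M]$ and $m(S)\le M$. Then $i=|(0,a]\setminus S|$ and $i'=|S\cap(a+M,T]|$ do not exceed the lengths of $u^b$ and $v^b$, respectively. Hence

$$
x(S)\ge x((0,a])-\sum_{j=1}^q u_j^b+L_{q-i}(u^b)+x(S\cap(a,a+M])+L_{i'}(v^b).
$$

The last three terms sum $k-a+q$ entries of $(u^b,x^b,v^b)$, so their total is at least $L_{k-a+q}(w^b)$. Thus (4) implies (3). □

For large $m(S)$, it will be enough to know $|S|$ approximately. For $1\le t\le T$, put $A_t=(0,t]\setminus S$, $B_t=S\cap(t,T]$, and

$$\sigma_t(S)=\sum_{i\in A_t}(c_t-c_i)+\sum_{i\in B_t}(c_i-c_t).$$

In particular, $\sigma_{|S|}(S)=\sigma(S)$.

**Proposition 3** *For every $t$, we have $m(S)\ge\min\{|A_t|,|B_t|\}$ and $\sigma(S)\le\sigma_t(S)$. If $0<\eta<1$ and $0\le t-|S|\le\eta m(S)$, then $(1-\eta)\sigma_t(S)\le\sigma(S)$.*

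*Proof* Let $k=|S|$. The sequence $|A_j|$ is nondecreasing, $|B_j|$ is nonincreasing, and both equal $m(S)$ at $j=k$. This gives the first claim. With $g_j=c_{j+1}-c_j\ge0$,

$$\sigma_t(S)=\sum_{1\le j<t}g_j|A_j|+\sum_{t\le j<T}g_j|B_j|.$$

Since $|A_j|-|B_j|=j-k$, the choice $t=k$ selects the smaller cardinality in every term. Thus

$$
\sigma(S)=\sum_{j=1}^{T-1}g_j\min\{|A_j|,|B_j|\}\le\sigma_t(S). \tag{5}
$$

Under the last hypothesis, the two sums differ only for $k\le j<t$, where $|B_j|\ge|A_j|-\eta m(S)\ge(1-\eta)|A_j|$. □

The next proposition is the main construction.

**Proposition 4** *For $0<\varepsilon\le1/2$ there is a linear system of size $O(T\log\min\{T,1/\varepsilon\})$ whose projection $Q(c,\varepsilon)$ onto $(h,\gamma)\in\mathbb R^T\times\mathbb R^T$ has these properties:*

(a) *every $(h,\gamma)\in Q(c,\varepsilon)$ satisfies (3) for all nonempty $S$;*

(b) *$(h,\gamma)\in Q(c,\varepsilon)$ whenever, for all nonempty $S$,*

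$$
h(S)+(1-\varepsilon)\sigma(S)\ge\gamma_j\quad\text{for all } j \text{ with } \bigl|j-|S|\bigr|\le\varepsilon m(S). \tag{6}
$$

*Proof* Put

$$\eta=\varepsilon/8,\qquad l_0=\lceil4\log_2(26/\eta)\rceil,\qquad M=4^{l_0}.$$

Then $M\ge1/\varepsilon$ and $\log M=O(\log(1/\varepsilon))$. Since (6) implies (3), a single sorter suffices if $T\le M$. Assume $T>M$.

We may take $T$ to be a power of two. Indeed, append copies of $c_T$ and treat the new coordinates of $h$ and $\gamma$ as auxiliary. Conditions (3) and (6) are unchanged for sets of old indices. For every other set, (6) holds once the new coordinates of $h$ are large enough.

Include the system of Proposition 2. We handle the sets with $m(S)>M$ by a dynamic program with rounded cardinalities. It is written as a linear system in the standard way (cf. [15]), using the binary decomposition of prefixes familiar from [6].

*Step 1: nodes and labels.* For $l_0\le l\le\log_2T$, the *nodes of level $l$* are the dyadic intervals $(i2^l,(i+1)2^l]\subseteq(0,T]$, together with the prefixes $(0,t]$ and suffixes $(t,T]$ for which $t<T$ is an odd multiple of $2^l$. The two definitions of level agree for dyadic prefixes and suffixes. There are at most $2T/2^l$ nodes of level $l$.

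The dyadic intervals of level $l_0$ are *leaves*. Every other node $I$ splits into a left child $I'$ and a right child $I''$, as follows.

* A dyadic interval splits into halves.
* A nondyadic prefix of level $l$ splits into $(0,t-2^l]$ and $(t-2^l,t]$.
* A nondyadic suffix of level $l$ splits into $(t,t+2^l]$ and $(t+2^l,T]$.

Along a path towards a leaf, levels strictly increase among the nondyadic nodes and then strictly decrease among the dyadic ones. Each level therefore occurs at most twice.

For an integer $u\ge0$, let $\lceil u\rceil_l$ be $u$ rounded up to $\lceil l/4\rceil+1$ significant binary digits. Then

$$u\le\lceil u\rceil_l\le(1+2^{-l/4})u.$$

For a node $I$ of level $l$ and $A\subseteq I$, define the *label* $\nu_I(A)$ to be $\lceil|A|\rceil_{l_0}$ at a leaf, and otherwise

$$\nu_I(A)=\bigl\lceil\nu_{I'}(A')+\nu_{I''}(A'')\bigr\rceil_l,\qquad A'=A\cap I',\quad A''=A\cap I''.$$

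We have $\prod_{l\ge l_0}(1+2^{-l/4})^2\le\exp(13\cdot2^{-l_0/4})\le e^{\eta/2}\le1+\eta$. Consequently,

$$
|A|\le\nu_I(A)\le(1+\eta)|A|. \tag{7}
$$

Call a label *retained* at a node of level $l$ if some subset attains it and it is at most $4^{l+2}$. There are $O(l2^{l/4})$ retained labels at such a node.

If $\nu_I(A)$ is retained, so are the labels of $A'$ and $A''$. For a dyadic child this follows from (7). A nondyadic child has a higher level than $I$, and its label is at most $\nu_I(A)$.

*Step 2: the dynamic program.* For $A\subseteq I=(a,b]$, with $c_0=c_1$, let

$$d_I^-(A)=\sum_{i\in A}(c_b-c_i),\qquad d_I^+(A)=\sum_{i\in A}(c_i-c_a).$$

If $I'=(a,j]$ and $I''=(j,b]$, put $\kappa_I^-(u,v)=u(c_b-c_j)$ and $\kappa_I^+(u,v)=v(c_j-c_a)$. Then

$$d_I^\pm(A)=d_{I'}^\pm(A')+d_{I''}^\pm(A'')+\kappa_I^\pm(|A'|,|A''|).$$

Define $\tilde d_I^\pm$ by the same recursion, with the labels of $A',A''$ in place of their cardinalities and with $\tilde d_I^\pm=d_I^\pm$ at leaves. All terms are nonnegative, so (7) gives $d_I^\pm\le\tilde d_I^\pm\le(1+\eta)d_I^\pm$. Set

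$$f_I^\pm(A)=\pm h(A)+(1-\varepsilon)\tilde d_I^\pm(A).$$

For any nonempty $S$ and any positive multiple $t<T$ of $2^{l_0}$, it follows that

$$
h((0,t])+f^-_{(0,t]}(A_t)+f^+_{(t,T]}(B_t)=h(S)+(1-\varepsilon)\tilde\sigma, \tag{8}
$$

where $\sigma_t(S)\le\tilde\sigma\le(1+\eta)\sigma_t(S)$.

Introduce variables $F_I^\pm(u)$ for all retained labels. At a leaf, $f_I^\pm$ is additive. For each sign, feed the values $f_I^\pm(\{i\})$, $i\in I$, to a sorter. For $0\le k\le|I|$, require $F_I^\pm(\lceil k\rceil_{l_0})$ to be at most the sum of its first $k$ outputs. At every other node, of level $l$, impose

$$
F_I^\pm(\lceil u+v\rceil_l)\le F_{I'}^\pm(u)+F_{I''}^\pm(v)+(1-\varepsilon)\kappa_I^\pm(u,v) \tag{9}
$$

whenever all three labels are retained. Induction from the leaves shows that every solution satisfies

$$
F_I^\pm(u)\le\min\{f_I^\pm(A):A\subseteq I,\ \nu_I(A)=u\}. \tag{10}
$$

Conversely, taking equality throughout (10) and sorting exactly gives a solution.

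*Step 3: joining the two sides.* For each dyadic node $J$, introduce a variable $\Gamma_J$. At a leaf, require $\Gamma_J\ge\gamma_j$ for $j\in J$. Otherwise, require $\Gamma_J\ge\Gamma_{J'}$ and $\Gamma_J\ge\Gamma_{J''}$.

Call a pair $(u,v)$ *$l$-balanced* if both numbers lie in $[(1-\eta)\mu,(1+3\eta)\mu]$ for some integer $\mu$ with $4^l<\mu\le4^{l+1}$. For each dyadic node $J=(t-2^l,t]$ with $t<T$, and each $l$-balanced pair of labels retained at $(0,t]$ and $(t,T]$ respectively, impose

$$
h((0,t])+F^-_{(0,t]}(u)+F^+_{(t,T]}(v)\ge\Gamma_J. \tag{11}
$$

This completes the system.

*Step 4: size.* Proposition 2 and the leaves contribute $O(T\log M)$. The variables $\Gamma_J$ and their defining constraints contribute $O(T)$. A node of level $l$ has $O(l^22^{l/2})$ inequalities (9) if it is dyadic.

For a nondyadic prefix of level $l$, the prefix child has some level $l'>l$, so there are $O(l'^22^{l'/2})$ inequalities (9). Charge them to that child. A prefix of level $l'$ is charged by at most $l'$ parents, one for each lower level. The same argument applies to suffixes. Finally, an odd multiple $t$ of $2^{l'}$ accounts for $O(l'^32^{l'/2})$ inequalities (11). The variables $F_I^\pm(u)$ and the inequalities (9) and (11) therefore number

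$$O\Bigl(\sum_{l\ge l_0}\frac{T}{2^l}\,l^32^{l/2}\Bigr)=O(T).$$

*Step 5: proof of (a).* By Proposition 2, we may assume $m=m(S)>M$. Choose $l\ge l_0$ with $4^l<m\le4^{l+1}$. Let $J=(t-2^l,t]$ be the dyadic interval of level $l$ containing $k=|S|$. Since $2^{-l_0}\le\eta$,

$$0\le t-k<2^l\le\eta m.$$

In particular $t<T$, because $m\le T-k$. Moreover,

$$m\le|A_t|\le(1+\eta)m,\qquad(1-\eta)m\le|B_t|\le m.$$

By (7), the labels of $A_t$ and $B_t$ are $l$-balanced, with $\mu=m$. They are retained, since they are at most $4^{l+2}$ and both $(0,t]$ and $(t,T]$ have level at least $l$. Now (11), (10), (8) and Proposition 3 give

$$\gamma_k\le h(S)+(1-\varepsilon)(1+\eta)\sigma_t(S)\le h(S)+(1-\eta)\sigma_t(S)\le h(S)+\sigma(S).$$

*Step 6: proof of (b).* Assume (6). The system of Proposition 2 is then solvable. Take equality in (10) and put $\Gamma_J=\max_{j\in J}\gamma_j$.

Consider an inequality (11), with its number $\mu$. Let $A\subseteq(0,t]$ and $B\subseteq(t,T]$ attain the two minima in (10), and put $S=((0,t]\setminus A)\cup B$. By (7), both $|A|$ and $|B|$ lie in $[(1-2\eta)\mu,(1+3\eta)\mu]$. Proposition 3 gives $m(S)\ge(1-2\eta)\mu\ge3\mu/4$. Hence, for every $j\in J$,

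$$\bigl|j-|S|\bigr|\le2^l+\bigl||A|-|B|\bigr|\le6\eta\mu\le\varepsilon m(S).$$

By (8) and Proposition 3, the left side of (11) is at least $h(S)+(1-\varepsilon)\sigma(S)$. By (6), this is at least $\Gamma_J$. □

To use (6), we need to compare gains at nearby indices.

**Proposition 5** *Let $z\in\mathbb R^T$ and $G_j=L_j(z)-L_j(c)$ for $0\le j\le T$. If $|S|=k$ and $0\le a\le b\le m(S)$ are integers with $b\ge1$, then, for either sign,*

$$G_{k\pm a}\le\Bigl(1-\frac ab\Bigr)G_k+\frac ab\bigl(G_{k\pm b}+\sigma(S)\bigr).$$

*Proof* Put $\psi(i)=L_{k\pm i}(c)-L_k(c)\mp ic_k$. Then $\psi(0)=0$ and $\psi(a)\ge0$. Also $\psi(b)\le\sigma_k(S)=\sigma(S)$, since $A_k$ and $B_k$ each have at least $b$ elements. The sequence $G_{k\pm i}+\psi(i)$ is convex in $i$, because it differs from $L_{k\pm i}(z)$ by an affine function. Apply convexity at $0,a,b$. □

Order the scenarios so that $y_1\le\dots\le y_T$. The proposed test is

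$$
\begin{aligned}
\max_{\lambda,h,\gamma}\quad&{\sum_k}'\gamma_k\\
\text{s.t.}\quad&y+h=\sum_{j=1}^n\lambda_jr_j,\qquad\sum_{j=1}^n\lambda_j=1,\qquad\lambda\ge0,\\
&(h,\gamma)\in Q(y,\delta/15),\qquad\gamma\ge0.
\end{aligned} \tag{12}
$$

It returns $X=y+h$. For $\delta=0$, the set $Q(y,0)$ is given by the exact representation of (3) with one sorter.

**Theorem 1** *For equal probabilities and $0\le\delta\le1/2$, program (12) is a $\delta$-test of size $O(T\log\min\{T,1/\delta\}+n)$. Every returned portfolio satisfies $\Phi(X)-\Phi(Y)\ge(1-\delta)\Delta(Y)$.*

*Proof* By Proposition 4(a), every feasible solution has $X\succeq Y$ and objective value at most $T^2(\Phi(X)-\Phi(Y))$. In view of (2), it suffices to find a feasible solution of value at least $(1-\delta)T^2\Delta(Y)$. This is immediate for $\delta=0$, so let $\varepsilon=\delta/15>0$.

Let $z$ attain $\Delta(Y)$, and put $G_j=L_j(z)-L_j(y)\ge0$. Define

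$$G_j^*=\max_K\ \min_{i\in K}G_i,$$

where $K$ ranges over the nonempty integer intervals in $\{0,\dots,T\}$ with $\operatorname{dist}(j,K)\le|K|$. If $G_j^*>\tau\ge0$, then $j$ is within distance $|K|$ of a maximal interval $K$ of $\{i:G_i>\tau\}$. Thus $|\{G^*>\tau\}|\le3|\{G>\tau\}|$. Integrating over $\tau$ gives

$$
\sum_jG_j^*\le3\sum_jG_j\le6{\sum_j}'G_j. \tag{13}
$$

With $\theta=1-3\varepsilon$, take

$$h=\theta(z-y),\qquad\gamma_j=\theta\max\{G_j-2\varepsilon G_j^*,0\}.$$

Then $y+h\in\mathcal V$. To verify (6), let $|S|=k$, $m=m(S)$, and $j=k\pm a$ with $0\le a\le\varepsilon m$.

If $a\ge1$, the interval $K=\{k\pm b:m/2\le b\le m\}$ satisfies $\operatorname{dist}(j,K)\le\lceil m/2\rceil\le|K|$. Apply Proposition 5 at a point minimizing $G$ on $K$. Since $a/b\le2\varepsilon$, we get

$$G_j\le G_k+2\varepsilon\bigl(G_j^*+\sigma(S)\bigr).$$

This also holds for $a=0$. Therefore

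$$\gamma_j\le\theta G_k+2\varepsilon\sigma(S)\le\theta\bigl(z(S)-L_k(y)\bigr)+2\varepsilon\sigma(S)=h(S)+(1-\varepsilon)\sigma(S).$$

By Proposition 4(b), the solution is feasible. By (13), its value is at least

$$(1-3\varepsilon)(1-12\varepsilon){\sum_j}'G_j\ge(1-\delta)T^2\Delta(Y).\qquad\square$$

Applying the test repeatedly to its own output gives $Y=X_0\preceq X_1\preceq\cdots$ with $\Delta(X_i)\le\delta^i\Delta(Y)$. Any limit point $X$ satisfies $X\succeq X_i$ for all $i$, so it is SSD-efficient by (2).

The construction can also be centred away from the benchmark.

**Corollary 1** *Assume equal probabilities. Let $P=\{x\in\mathbb R^T:x\succeq y\}$, $c\in P$ and $0<\delta\le1/2$. Some linear system of size $O(T\log(1/\delta))$ has a projection $P'$ with*

$$\delta c+(1-\delta)P\subseteq P'\subseteq P.$$

*The same holds with the permutahedron of $y$ in place of $P$.*

*Proof* Order the scenarios by $c$. Put $\varepsilon=\delta/2$, $\gamma_k=L_k(y)-L_k(c)\le0$, and $P'=\{c+h:(h,\gamma)\in Q(c,\varepsilon)\}$. Proposition 4(a) gives $P'\subseteq P$.

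Let $z\in P$, $h=(1-2\varepsilon)(z-c)$, $|S|=k$ and $|j-k|\le\varepsilon m(S)$. Then

$$h(S)+(1-\varepsilon)\sigma(S)\ge(1-2\varepsilon)\gamma_k+\varepsilon\sigma(S)\ge\gamma_j.$$

The last inequality is clear for $j=k$. Otherwise it follows from Proposition 5, applied to $y$ with $b=m(S)$. Thus $c+h\in P'$. For the permutahedron, add the equation $\sum_i x_i=\sum_i y_i$. □

Suppose that a concave function is to be maximized over $\mathcal V\cap P$, as in [4]. Maximizing it over $\mathcal V\cap P'$, with the current feasible portfolio as centre, preserves dominance and multiplies the optimality gap by at most $\delta$.

We now allow unequal probabilities. They can be rounded without affecting the exactness of the test.

**Theorem 2** *For arbitrary probabilities with minimum $p_{\min}>0$ and $0<\delta\le1/2$, there is a $\delta$-test of size $O((\delta p_{\min})^{-1}\log(1/\delta)+n)$. Every returned portfolio satisfies $\Phi(X)-\Phi(Y)\ge(1-\delta)\Delta(Y)$.*

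*Proof* Put $\varepsilon=1/\lceil6/\delta\rceil$ and $\tau=\varepsilon p_{\min}$. Split scenario $i$ into $\lfloor p_i/\tau\rfloor$ equal cells. There are $N\le1/\tau$ cells, which we order by $y$. In units of $\tau$, their masses $\rho_a$ lie in $[1,1+\varepsilon]$. We use these units for $\Lambda$ and $\Phi$, which only multiplies $\Phi$ and $\Delta$ by a constant.

To $X=Y+h$ associate $\hat x=y+w\in\mathbb R^N$, where $w_a=\rho_ah_a$. This affine map fixes $y$ and takes $\mathcal V$ to $\hat{\mathcal V}=\operatorname{conv}\{\hat r_1,\dots,\hat r_n\}$, preserving portfolio weights. Regard $\hat{\mathcal V}$ as a problem with $N$ equally likely scenarios. Let $\sigma$ refer to this problem with $c=y$, and write

$$H(\hat x)={\sum_k}'\bigl(L_k(\hat x)-L_k(y)\bigr).$$

For a set $S$ of cells, with $g_j=y_{j+1}-y_j$,

$$\sigma^\rho(S):=\sum_{a\in S}\rho_ay_a-\Lambda_Y(\rho(S))=\sum_{j=1}^{N-1}g_j\min\{\rho(A_j),\rho(B_j)\}.$$

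Indeed, both sides are linear in the sorted vector $y$, and they agree for constants and for indicators of suffixes. By (5), $\sigma\le\sigma^\rho\le(1+\varepsilon)\sigma$.

Suppose first that $\hat x\succeq y$. List the cells by increasing $X$, and let $S_k$ consist of the first $k$. At $\rho(S_k)$, the function $\Lambda_X-\Lambda_Y$ equals

$$w(S_k)+\sigma^\rho(S_k)\ge L_k(\hat x)-L_k(y)\ge0.$$

It is concave between consecutive such points, which are at least one unit apart. Hence

$$
X\succeq Y,\qquad\Phi(X)-\Phi(Y)\ge H(\hat x). \tag{14}
$$

Conversely, let $Z$ attain $\Delta(Y)$ and write $\hat z=y+w$. Put $\beta=(1+\varepsilon)^2$ and $z'=y+w/\beta\in\hat{\mathcal V}$. For every $S$,

$$w(S)+\beta\sigma(S)\ge w(S)+\sigma^\rho(S)\ge0,$$

so $z'\succeq y$.

Now list the cells by increasing $z'$, and let $S_k$ consist of the first $k$. The polygonal line through the points $(\rho(S_k),\sum_{a\in S_k}\rho_az_a)$ lies above the convex function $\Lambda_Z$. Its integral exceeds that of the corresponding line for $y$ by $\sum_k\bar\rho_kw(S_k)$. Here $\bar\rho_k$ is the mean mass of the $k$th and $(k+1)$st listed cells, the latter mass being zero for $k=N$.

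The integral of the line for $y$ exceeds $\Phi(Y)$ by $\sum\rho_a\rho_b|y_a-y_b|$, summed over the pairs that the list puts in decreasing order of $y$. This follows by swapping adjacent cells. With unit masses the same sum equals $\sum_k\sigma(S_k)$, so here it is at most $\beta\sum_k\sigma(S_k)$. Since $\bar\rho_k\ge1$ for $k<N$ and $\sigma(S_N)=0$,

$$
\Delta(Y)\le\sum_k\bar\rho_k\bigl(w(S_k)+\beta\sigma(S_k)\bigr)\le(1+\varepsilon)^3H(z'). \tag{15}
$$

Apply Theorem 1 to $\hat{\mathcal V}$ with parameter $\delta/2$. By (15), its optimal value is at least $(1-\delta/2)(1+\varepsilon)^{-3}\Delta(Y)\ge(1-\delta)\Delta(Y)$. By (14), the optimal weights give $X\succeq Y$ with $\Phi(X)-\Phi(Y)$ at least this value. Now use (2). □

**Example 1** Take two equally likely scenarios, with $Y=r_1=(0,1)$, $r_2=(5,2)$ and $r_3=(2,5)$. Here $\Phi(x)=(3\min_i x_i+\max_i x_i)/8$. The only efficient return is $(7/2,7/2)$, and $\Delta(Y)=13/8$.

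The test of [9] selects the direction $r_2-Y$ and returns $(5/4,5/4)$, with inefficiency $9/8$. The best point in that direction is $r_2$, whose inefficiency is still $3/8$. For so small a $T$, program (12) uses a single sorter and returns $(7/2,7/2)$. Theorem 3 below extends the obstruction in this example.

Table 1 compares the guarantees.

**Table 1** SSD-tests that return a dominating portfolio

| Test | Size, apart from $O(n)$ | Guarantee for the output |
|---|---|---|
| Post [17] (no ties), Grechuk [9] | $O(T)$ | dominance only |
| Full programs [4,11–14] | $O(T^2)$ | $\Delta(X)=0$ |
| One sorter [8,10], equal probabilities | $O(T\log T)$ | $\Delta(X)=0$ |
| Theorem 1, equal probabilities | $O(T\log(1/\delta))$ | $\Delta(X)\le\delta\Delta(Y)$ |
| Theorem 2, $p_{\min}=\Omega(1/T)$ | $O(T\delta^{-1}\log(1/\delta))$ | $\Delta(X)\le\delta\Delta(Y)$ |

## 3 Lower bounds

A lower bound must restrict how the program depends on the data. Otherwise, one could compute an efficient dominating portfolio first and write it into a trivial program. We call a test *return-based* if it has the form

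$$
\max\{\langle a,x\rangle+\langle a',\xi\rangle:\ Ax+A'\xi\le b,\ x\in\mathcal V\}, \tag{16}
$$

up to a constant in the objective. The coefficients may depend arbitrarily on $Y$, $T$, $n$, $\delta$ and the probabilities, but not otherwise on the assets. There may be any number of auxiliary variables $\xi$.

From an optimal solution, the test returns a point $y+\theta(x-y)\in\mathcal V$, where $\theta\ge0$ may depend on all the data. As before, the guarantee must hold for every optimal solution. Program (8) of [9] and the tests of Theorems 1 and 2 are return-based.

Let $s$ be the number of inequalities in $Ax+A'\xi\le b$, counting bounds on variables and counting each equation twice. A test with $O(T+n)$ variables and constraints has $s=O(T+n)$. Throughout this section, the probabilities are equal and $y$ is any fixed vector.

**Theorem 3** *Every return-based $\delta$-test that is valid for all three-asset problems with $r_1=y$ satisfies*

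$$s\ge T\log_2\frac1{15/T+60\sqrt\delta}-2\log_2T.$$

*In particular, $s=\Omega(T\log\min\{T,1/\delta\})$ once $\min\{T,1/\delta\}$ exceeds an absolute constant.*

*Proof* Regard a permutation $\pi$ of $1,\dots,T$ as a vector. Fix $\kappa>\max_i y_i-\min_i y_i$, and put

$$z_\pi=(\max_i y_i)\mathbf 1+\kappa\pi,\qquad\mathcal V(\pi,\pi')=\operatorname{conv}\{y,z_\pi,z_{\pi'}\}.$$

Let $D=\{\mu\in\mathbb R^s_+:A'^\top\mu=a'\}$ and $g(\mu)=a-A^\top\mu$. By linear programming duality, a feasible $(x,\xi)$ is optimal in (16) if and only if there is $\mu\in D$, supported on its tight inequalities, for which $x$ maximizes $\langle g(\mu),\cdot\rangle$ over $\mathcal V$.

Take an optimal $(x,\xi)$ for the segment $\mathcal V(\pi,\pi)$, and such a multiplier. The maximization condition depends only on $\langle g(\mu),z_\pi-y\rangle$. Fix this number and the support restriction, and choose a vertex of the resulting nonempty pointed polyhedron. This gives a valid multiplier on a face of $D$ of dimension at most one.

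There are at most $2^s$ such faces. On each of them, the coordinates of $g(\mu)$ have at most $2\binom T2+1\le T^2$ weak orderings. For each ordering, fix a permutation ordered oppositely to it. This gives a list of at most $2^sT^2$ permutations, independent of $\pi$. By the rearrangement inequality, some listed $\pi'$ satisfies

$$\langle g(\mu),z_{\pi'}\rangle\le\langle g(\mu),z_\pi\rangle.$$

The same multiplier then shows that $(x,\xi)$ is optimal for $\mathcal V(\pi,\pi')$. The portfolio $X$ returned from it lies in $[y,z_\pi]$, since no admissible return has a larger mean than $z_\pi$. Consequently,

$$X\preceq z_\pi\preceq(z_\pi+z_{\pi'})/2.$$

Let $S_k=\{i:\pi_i\le k\}$, $S_k'=\{i:\pi_i'\le k\}$ and $d_k=|S_k\setminus S_k'|$. For a set $S$ of size $k$, put $u=|S\setminus S_k|$ and $v=|S\setminus S_k'|$. Then

$$u+v\ge d_k,\qquad\pi(S)\ge L_k(\pi)+u^2,\qquad\pi'(S)\ge L_k(\pi)+v^2.$$

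Thus $L_k((\pi+\pi')/2)-L_k(\pi)\ge d_k^2/4$. Since $d_T=0$ and $\sum_kd_k=\|\pi-\pi'\|_1/2$,

$$T^2\Delta(X)\ge\frac\kappa4\sum_kd_k^2\ge\frac{\kappa\|\pi-\pi'\|_1^2}{16T}.$$

All returns lie in an interval of length $\kappa(T+1)$, so $T^2\Delta(Y)\le\kappa T^3$. The guarantee of the test therefore forces $\|\pi-\pi'\|_1\le R$, where $R=4\sqrt\delta\,T^2$.

At most $2^T\binom{T+\lfloor R\rfloor}{T}\le(2e(1+R/T))^T$ integer vectors lie within this distance of a given $\pi'$. Every $\pi$ is covered by the list, so

$$(T/e)^T\le T!\le2^sT^2\bigl(2e(1+4\sqrt\delta\,T)\bigr)^T.$$

The claim follows from $2e^2<15$. □

For exact efficiency, the conclusion survives a substantial dependence of the program on the assets.

**Theorem 4** *Let $T$ be even and $n=T/2+2$. Fix $K$ programs of the form (16), each with at most $s$ inequalities. Suppose that for every $n$-asset problem with $r_1=y$, at least one of them has an optimal solution and returns an SSD-efficient portfolio from every optimal solution. Then*

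$$s+\log_2K\ge\tfrac12T\log_2T-O(T).$$

*Proof* For a perfect matching $\mathcal M$ of the scenarios, let $E_{\mathcal M}$ be the space of vectors constant on each pair. Choose a full-dimensional simplex $\Sigma$ in $E_{\mathcal M}^\perp$ with $0$ in its relative interior. For $z\in E_{\mathcal M}$ with $z>y$ coordinatewise, consider the $n$-asset problem

$$\mathcal V=\operatorname{conv}\bigl(\{y\}\cup(z+\Sigma)\bigr).$$

Each admissible return has the form $y+t(z-y)+td$, with $0\le t\le1$ and $d\in\Sigma$. It is coordinatewise at most $z+td$, and averaging $z+td$ within pairs gives $z$. By Jensen's inequality, $z$ dominates every other admissible return. Every optimal solution of a successful program must therefore have $x=y+t(z-y)$ with $0<t\le1$.

Take one such solution. Let $F$ be the face of $\{Ax+A'\xi\le b\}$ containing it in its relative interior. We claim that the projection of $F$ onto $x$ has dimension at most $T/2$.

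Otherwise, $F$ has a direction $(d,\xi')$ with $0\ne d\in E_{\mathcal M}^\perp$. Small moves in both senses along this direction are feasible, and hence optimal. They leave the ray from $y$ through $z$, since the coordinates of $d$ sum to zero while $z-y>0$. This is a contradiction.

Thus $W=\operatorname{span}\{x-y:(x,\xi)\in F\}$ contains $z-y$ and has dimension at most $T/2+1$. The $K$ programs supply at most $K2^s$ subspaces of this kind. As $z$ varies, they cover a nonempty relatively open subset of the affine space $E_{\mathcal M}-y$. One of them must contain this affine space, and hence contain $E_{\mathcal M}$.

Suppose it also contains $E_{\mathcal M'}$. The dimension of $E_{\mathcal M}+E_{\mathcal M'}$ is $T$ minus the number of connected components of $\mathcal M\cup\mathcal M'$. There are therefore at least $T/2-1$ components, so $\mathcal M'$ equals $\mathcal M$ or is obtained by rematching two of its pairs. There are at most $T^2$ possibilities. Hence $K2^sT^2\ge(T-1)!!$, which proves the claim. □

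## 4 Conclusions and future research

For equal probabilities, the optimal size of a return-based $\delta$-test, apart from the description of $\mathcal V$, has order $T\log\min\{T,1/\delta\}$ when $T$ and $1/\delta$ are large. In this class, a linear-size program cannot always return an efficient dominating portfolio. It can remove any fixed proportion, less than one, of the inefficiency, while the efficiency decision and the dominance of its output remain exact.

These results are asymptotic. The construction in Proposition 4 differs from a single sorter only when $T>M\ge(208/\varepsilon)^8$, so we claim no computational advantage at customary sample sizes. It would be useful to obtain the same guarantee with small constants.

Two further questions remain. The first is whether the dependence on $p_{\min}$ in Theorem 2 can be removed for fixed $\delta$. The second is whether the lower bound for exact efficiency extends to programs whose coefficients are general low-degree polynomials in the asset returns. Theorems 3 and 4 do not cover such programs.
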